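# WHEN DISCOUNTING BEATS THE ROOT-$n$ RATE: MINIMAX REGRET FOR DYNAMIC TREATMENT ALLOCATION WITH A FINITE BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who spends a one-off budget on a stream of applicants must decide whom to treat and when to become more selective. Adusumilli, Geiecke and Schilter (2019) show that such a policy can be learned from $n$ observations with regret of order $\sqrt{v/n}$, where $v$ is the VC dimension of the eligibility rules. They conjecture that the root-$n$ rate cannot be improved. We determine when it can be improved in their leading model, which has a continuum of arrivals, equal treatment costs, discounting and no deadline. The planner may switch freely among the rules in a given countable class, which contains the empty rule and at least two others. We take the propensity score as known and the shadow price of the budget as bounded away from zero. For a VC class, the minimax regret then has one of three orders. It is $n^{-1}$ for a finite class closed under unions and intersections, $n^{-2/3}$ for an infinite class with this closure property on every finite set, and $n^{-1/2}$ otherwise. One empirical welfare maximizer attains all three rates, without tuning and without margin or smoothness conditions. For linear eligibility scores in $d$ covariates, the minimax regret is of order $(d/n)^{2/3}$ under correct specification and $\sqrt{d/n}$ in general.

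## 1. Introduction

Suppose that a charity receives a single donation and uses it to fund training for people who apply over time. It has data from an earlier experiment, and at any moment it must use an eligibility rule from some permitted class. Because it discounts the future, it should be generous at first and tighten the rule as the money runs down. How much welfare is lost by estimating this schedule of rules from data?

Adusumilli, Geiecke and Schilter (2019, henceforth AGS) introduced this problem and bounded the regret by $\sqrt{v/n}$. That is the minimax rate for choosing one static rule (Kitagawa and Tetenov, 2018). On this basis AGS conjecture, after their Theorem 2, that the root-$n$ rate is also the best possible in the dynamic problem. They leave open whether the dependence on $v$ is tight.

We show that the dynamic problem can be strictly easier than the static one, and we identify the classes for which this happens. We work in the finite-budget model of AGS (their Example 1.1), with equal costs and no restriction on how the rule changes over time. The rates below are minimax for a known propensity score, over distributions whose shadow price exceeds a small fixed constant. The shadow price is positive whenever some permitted rule is better than treating nobody.

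**Example 1.1. (Groups)** There are $K\ge2$ groups, and any collection of them may be declared eligible. The minimax regret is of order $K/n$.

**Example 1.2. (Means tests)** There are $d$ groups, each with its own income cutoff. The minimax regret is of order $(d/n)^{2/3}$. Treatment effects need not be monotone or continuous in income.

**Example 1.3. (Linear eligibility scores)** The rules are half-spaces in $\mathbb R^d$. If the upper level sets of the treatment effect are half-spaces, as in a monotone single-index model, the minimax regret is of order $(d/n)^{2/3}$. Without this restriction it is of order $\sqrt{d/n}$, so here both the rate and the dimension factor of AGS are tight.

The first two classes are closed under unions and intersections, and the third is not. Theorem 3 shows that this property decides the rate for every VC class. The condition on the shadow price cannot be dropped. With a lower bound $\mu$, the fast rate in Examples 1.2 and 1.3 carries a factor $\mu^{-1/3}$, and the root-$n$ lower bound returns when $\mu$ falls to $\sqrt{d/n}$.

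In static problems, uniform rates faster than $n^{-1/2}$ are usually derived from a margin condition, which limits the mass of individuals near the treatment threshold (Tsybakov, 2004; Massart and Nédélec, 2006; Kitagawa and Tetenov, 2018). Without one, Luedtke and Chambaz (2020) obtain $o_p(n^{-1/2})$ regret at a fixed distribution, and Bousquet and Zhivotovskiy (2021) obtain fast classification rates by allowing abstention. In dynamic problems, Hu, Kallus and Uehara (2021), Duan and Wainwright (2024), and Wang, Blanchet and Glynn (2026) derive fast rates from assumed margin, stability or growth conditions. Hu, Li and Wager (2026) study targeting with state-dependent thresholds in a related average-reward model, and their guarantee is at best root-$n$.

Here the planner's own optimization supplies the margin. The threshold for treatment rises at the discount rate, as in Hotelling (1931), so no individual stays near it for long. The mechanism draws on two classical facts. Mixing threshold losses over thresholds gives a strictly proper loss (Schervish, 1989), and optimal sets in a lattice are level sets of an isotonic projection (Brunk, 1965). The exponent $2/3$ is familiar from isotonic regression (Zhang, 2002). Kitagawa, Sakaguchi and Tetenov (2021) use monotone classes of rules for a different purpose, the consistency of surrogate losses.

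Three further arguments are needed. First, estimation error changes the speed of spending, and we show that the cost of this is of second order. Second, we bound static regret averaged over thresholds without losing a logarithm. Third, we show that any failure of the lattice property creates a near-tie between two rules that persists as the threshold rises.

## 2. An illustrative example: two groups

Take two groups of equal size, with treatment effects $\tau_1,\tau_2>0$. A static planner who can afford to treat one group loses $|\tau_1-\tau_2|/2$ by choosing the wrong one. A difference of order $n^{-1/2}$ cannot be reliably detected, so her minimax regret is of order $n^{-1/2}$, even though both effects may be far from zero.

Now let individuals arrive at rate one, with discount rate one and budget $z_0$. If group $j$ is treated until time $t_j$, the budget requires $t_1+t_2=2z_0$, and welfare is $\frac12\sum_j\tau_j(1-e^{-t_j})$. When $|\log(\tau_1/\tau_2)|<2z_0$, the optimum is
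$$t_j^*=\log(\tau_j/\mu_F),\qquad \mu_F=e^{-z_0}\sqrt{\tau_1\tau_2}.$$
Using $t_1^*+y$ and $t_2^*-y$ instead loses exactly
$$\mu_F(\cosh y-1).$$
The choice between the groups has become a choice of stopping times, and an error of order $n^{-1/2}$ costs only order $n^{-1}$. We now turn to arbitrary classes, an unknown covariate distribution and time-varying arrivals.

## 3. General setup

Individuals have covariates $X\in\mathcal X$ and potential outcomes $Y(0),Y(1)\in[0,1]$, with joint distribution $F$. Write $Ff$ for an expectation, $F(G)$ for the probability that $X\in G$, and $\tau(x)=E[Y(1)-Y(0)\mid X=x]$.

We measure time so that the discount rate is one. Individuals arrive as a continuum at a known measurable rate $\lambda(t)\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Treatment has unit cost, and the budget is $z_0>0$.

Let $\mathcal G$ be a countable class of measurable subsets of $\mathcal X$ that contains $\emptyset$, with VC dimension $v\ge1$. Countability avoids measurability issues. In Example 1.2 we take the cutoffs in $\mathbb Q\cup\{-\infty\}$, and $v=d$. In Example 1.3 we take the sets $\{\theta^\top x>\theta_0\}$ with rational coefficients, and $v=d+1$.

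A *plan* $\pi$ assigns to each $t\ge0$, measurably, a lottery over $\mathcal G$. We write $\pi_t(x)$ for the resulting treatment probability. A plan must leave a nonnegative unspent budget $u(\pi)$, and its welfare is $h(\pi)$:
$$u(\pi)=z_0-\int_0^\infty\lambda(t)F\pi_t\,dt,\qquad h(\pi)=\int_0^\infty e^{-t}\lambda(t)F[\tau\pi_t]\,dt .$$
A policy that selects a rule from the current budget and time generates a plan, and $h$ is then the integrated value function of AGS at the initial state. The regret of a plan is $R(\pi)=V-h(\pi)$, where $V=\sup_\pi h(\pi)$.

For a price $p\ge0$, define the static surplus and the static regret by
$$\psi(p)=\sup_{G\in\mathcal G}F[(\tau-p)1_G],\qquad L(G,p)=\psi(p)-F[(\tau-p)1_G].$$
We extend $L$ linearly to lotteries. The function $\psi$ is convex. Let $Q(p)\in[0,1]$ be minus its right derivative, which is the mass treated at price $p$. If the price starts at $p$ and rises at the discount rate, total spending is
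$$Z(p)=\int_0^\infty\lambda(t)Q(pe^t)\,dt .$$
When $\psi(0)>0$, the equation $Z(\mu_F)=z_0$ has a unique solution $\mu_F\in(0,1)$, which we call the *shadow price* (see Appendix A.1). Otherwise we set $\mu_F=0$.

### 3.1. The sample version of the planner's problem

**Assumption 1.** *The planner observes iid pairs $(X_i,\Gamma_i)$, $i\le n$, with $X_i$ distributed as under $F$. For some $B\ge1$, $|\Gamma_i|\le B$ and $E[\Gamma_i\mid X_i]=\tau(X_i)+b(X_i)$.*

Under unconfoundedness with a known propensity score in $[1/B,1-1/B]$, inverse propensity scores satisfy Assumption 1 with $b=0$. Bounded doubly robust scores (Athey and Wager, 2021) satisfy it conditionally on a separate sample used to fit the nuisance functions. We write $\|b\|$ for the $L^2(F)$ norm and $F_n$ for the empirical distribution. We also let $F$ act on functions of $(X,\Gamma)$.

Let $\hat G(p)$ maximize $F_n[(\Gamma-p)1_G]$ over $\mathcal G$. Ties are broken by a fixed enumeration of $\mathcal G$ that starts with $\emptyset$. Denote the maximum by $\hat\psi(p)$, and put $\hat Q(p)=F_n(\hat G(p))$. Then $\hat G$ is a step function of $p$, $\hat Q$ is nonincreasing, and $\hat G(p)=\emptyset$ for $p\ge B$.

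Define $\hat Z$ and $\hat\mu$ from $\hat Q$ as above. If $\hat\mu=0$, treat nobody. Otherwise set
$$G_s=\hat G(\hat\mu e^s),\qquad \hat z(s)=\int_s^\infty\lambda(r)F_n(G_r)\,dr .$$
**The estimated policy $\hat\pi$ uses the rule $G_s$ whenever the remaining budget equals $\hat z(s)>0$.**

This policy maximizes the sample welfare criterion of AGS over all plans (Appendix A.1). It requires only static welfare maximization at a range of prices. Our results concern this particular maximizer, which is indexed by the remaining budget.

### 3.2. Ranked distributions

Let $\bar{\mathcal G}$ consist of the measurable sets $A$ with $\inf_{G\in\mathcal G}F(G\triangle A)=0$. We call $F$ *correctly specified* if $\{\tau>p\}\in\bar{\mathcal G}$ for all $p>0$. We call $\mathcal G$ a *lattice class* if, for every finite $\mathcal X_0\subseteq\mathcal X$, its trace $\{G\cap\mathcal X_0:G\in\mathcal G\}$ is closed under unions and intersections. The following notion covers both cases.

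**Definition 1.** *$F$ is* ranked *if there is a measurable $g:\mathcal X\to[0,1]$ such that, with $\sigma(A):=F[(g-\tau)1_A]$,*

*(a) $\sigma(G)\ge0$ for all $G\in\mathcal G$;*

*(b) $\{g>p\}\in\bar{\mathcal G}$ and $\sigma(\{g>p\})=0$ for all $p>0$.*

**Lemma 1.** *Every correctly specified $F$ is ranked. If $\mathcal G$ is a lattice class with $v<\infty$, then every $F$ is ranked.*

The function $g$ may have atoms anywhere, so this is not a margin condition.

## 4. Statistical properties

Constants $c,C,C_0$ are positive and depend only on $(z_0,\underline\lambda,\bar\lambda,B)$. All proofs are in the appendices.

### 4.1. Regret bounds

**Theorem 1.** *Suppose that Assumption 1 holds, $v<\infty$ and $\mu_F\ge\mu>0$. Put $\Lambda=\log(4B/\mu)$. There are $C_0,C$ such that the following hold whenever $n\ge C_0v\Lambda^3/\mu^2$ and $\|b\|\le\mu/(C_0\Lambda)$.*

*(i) For every such $F$,*
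$$E\,R(\hat\pi)\le C\Lambda^2\big(\sqrt{v/n}+\|b\|\big).$$

*(ii) If $F$ is ranked, then*
$$E\,R(\hat\pi)\le C\Big\{\mu^{-1/3}\Big(\frac vn\Big)^{2/3}+\frac{\|b\|^2}{\mu}\Big\}.$$

*(iii) If $F$ is ranked and every $G\in\mathcal G$ is a union of cells of a fixed measurable partition with $K$ cells, then*
$$E\,R(\hat\pi)\le \frac C\mu\Big\{\frac Kn+\|b\|^2\Big\}.$$

Part (i) recovers the AGS rate for our discontinuous policy. Parts (ii) and (iii) improve on it. In these parts the bias of the scores enters only through its square, so for fixed $\mu$ a bias of order $n^{-1/3}$ leaves the rate in (ii) unchanged.

### 4.2. Lower bounds

From here on, the data come from an unconfounded experiment with a fixed, known propensity score in $[1/B,1-1/B]$, and $\hat\pi$ uses inverse propensity scores.

A *procedure* maps the experimental sample and the true marginal distribution of $X$ to a plan. This covers every policy that reacts to the budget path, because that path depends on $F$ only through this marginal. Let $\mathcal R_n(\mathcal F)$ be the infimum over procedures of $\sup_{F\in\mathcal F}E\,R$. Define
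$$\mathcal F_\mu=\{F:\mu_F\ge\mu\},\qquad \mathcal F^*_\mu=\{F\in\mathcal F_\mu:F\text{ is correctly specified}\},\qquad \mu_0=\tfrac1{16}e^{-8z_0/\underline\lambda}.$$

**Theorem 2.** *Let $0<\mu\le\mu_0$.*

*(i) In Example 1.1, $\mathcal R_n(\mathcal F^*_\mu)\ge cK/(n\mu)$ for $n\ge K/\mu^2$.*

*(ii) In Examples 1.2 and 1.3, for $n\ge d$,*
$$\mathcal R_n(\mathcal F^*_\mu)\ge c\min\big\{\sqrt{d/n},\ \mu^{-1/3}(d/n)^{2/3}\big\}.$$

*(iii) In Example 1.3, $\mathcal R_n(\mathcal F_\mu)\ge c\sqrt{d/n}$ for $n\ge d$.*

For the sample sizes covered by Theorem 1, its parts (ii) and (iii) are therefore sharp simultaneously in $n$, the dimension and the shadow price.

### 4.3. A classification of policy classes

**Theorem 3.** *Fix $0<\mu\le\mu_0$ and a class $\mathcal G$ with at least three members. As $n\to\infty$,*
$$\mathcal R_n(\mathcal F_\mu)\asymp\begin{cases}n^{-1}&\text{if $\mathcal G$ is a finite lattice class},\\ n^{-2/3}&\text{if $\mathcal G$ is an infinite lattice class and } v<\infty,\\ n^{-1/2}&\text{if $\mathcal G$ is not a lattice class and } v<\infty,\\ 1&\text{if } v=\infty.\end{cases}$$
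*The implied constants may also depend on $\mathcal G$ and $\mu$. The policy $\hat\pi$ attains the rate in the first three cases.*

The distinction has a simple source. If one rule treats more people than another, a rising price soon breaks any tie between them. Two rules that treat different people at the same total cost can stay tied over a whole range of prices. In a lattice class such a pair can be jointly optimal at only one price, since otherwise their union or their intersection would do better.

## 5. Conclusion

With a finite budget and a shadow price bounded away from zero, discounting makes fast rates possible without a margin condition. They hold for all VC classes under correct specification. Without correct specification, they hold for exactly the lattice classes among these.

The argument uses the freedom to tighten the rule as the budget falls. We have not treated policies whose dependence on the budget is parametric, fixed deadlines, replenished budgets or finite arrival rates.

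## Appendix A. Proofs of main results

Throughout, $\kappa=\bar\lambda/\underline\lambda$ and $M(t)=\int_0^t\lambda(r)\,dr$.

### A.1. The shadow price and duality

The function $Q$ is nonincreasing and vanishes on $[1,\infty)$. By dominated convergence, $Z$ is continuous on $(0,\infty)$. For $0<p<p'$,
$$Z(p)-Z(p')\ge\underline\lambda\int_p^{p'}Q(y)\frac{dy}y\ge\underline\lambda\,Q(p')\log\frac{p'}p. \tag{A.1}$$
Hence $Z$ is strictly decreasing where it is positive. If $\psi(0)>0$, then $Q(0+)>0$ and so $Z(0+)=\infty$. Since $Z(1)=0$, the shadow price exists and is unique.

For $m>0$ let $D(m)=mz_0+\int_0^\infty e^{-t}\lambda(t)\psi(me^t)\,dt$. Expanding the definition of $L$ gives, for every plan,
$$D(m)-h(\pi)=m\,u(\pi)+\int_0^\infty e^{-t}\lambda(t)L(\pi_t,me^t)\,dt. \tag{A.2}$$
In particular $V\le D(m)$ for every $m>0$.

Suppose that $X$ has finite support and $\mu_F>0$. A maximizer at price $p$ then exists, and it has mass $Q(p)$ for all but finitely many $p$. The plan that uses a maximizer at price $\mu_Fe^t$ makes the right side of (A.2) vanish at $m=\mu_F$. Thus $V=D(\mu_F)$ in this case.

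The same argument applies to the sample problem. The sample plan $(G_s)$ is optimal, and its value is $\hat D(\hat\mu)$, where $\hat D$ is defined from $\hat\psi$.

Finally, suppose that $F$ is ranked. Then $F[(\tau-p)1_G]=F[(g-p)1_G]-\sigma(G)$, so Definition 1 gives $\psi(p)=F(g-p)_+$ for $p>0$. Therefore
$$L(G,p)=F\big[\,|g-p|\;|1_G-1\{g>p\}|\,\big]+\sigma(G). \tag{A.3}$$
Both terms are nonnegative, and the second does not depend on $p$.

### A.2. Proof of Lemma 1

Under correct specification, take $g=\max(\tau,0)$.

Now let $\mathcal G$ be a lattice class with $v<\infty$. Let $A$ be the union or the intersection of two of its members. On any finite sample, some $G\in\mathcal G$ agrees with $A$. The uniform law of large numbers for the VC class $\{G\triangle A\}$ then gives $A\in\bar{\mathcal G}$. By approximation, $\bar{\mathcal G}$ is closed under countable unions and intersections.

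Let $\mathcal K$ be the set of nonnegative $f\in L^2(F)$ with $\{f>p\}\in\bar{\mathcal G}$ for all $p>0$. It is a convex cone, because
$$\{f+f'>p\}=\{f>p\}\cup\{f'>p\}\cup\bigcup_{r\in\mathbb Q\cap(0,p)}\big(\{f>r\}\cap\{f'>p-r\}\big).$$
It is closed, because $f_k\to f$ almost surely implies $\{f>p\}=\bigcup_j\liminf_k\{f_k>p+1/j\}$ up to a null set.

Following Brunk (1965), let $g$ be the projection of $\tau$ on $\mathcal K$. Then $F[(g-\tau)f]\ge0$ for all $f\in\mathcal K$, with equality at $f=g$. Taking indicators shows that $\sigma\ge0$ on $\bar{\mathcal G}$, which gives (a). Moreover,
$$0=F[(g-\tau)g]=\int_0^\infty\sigma(\{g>p\})\,dp.$$
The integrand is nonnegative and right-continuous, so it vanishes for every $p>0$. This gives (b). Taking $p=1$ and using $\tau\le1$ shows that $g\le1$ almost surely. ∎

### A.3. Proof of Theorem 1

With the convention $0/0=0$, define
$$U=\sup_G\big|F_n[\Gamma1_G]-F[\tau1_G]\big|+B\sup_G|F_n(G)-F(G)|,\qquad \eta=\sup_G\frac{(F_n(G)-F(G))^2}{F_n(G)+F(G)}.$$
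Then $\eta\le U$. Also $\sup_{p\ge0}|\hat\psi(p)-\psi(p)|\le U$, since both functions vanish for $p\ge B$. Lemma 3 in Appendix B gives $EU\le C\sqrt{v/n}+\|b\|$.

**Step 1: The estimated shadow price.** By convexity,
$$\hat Q(p)\ge\frac{\hat\psi(p)-\hat\psi(2p)}p\ge Q(2p)-\frac{2U}p.$$
Hence $\hat Z(\mu/4)\ge Z(\mu/2)-8\bar\lambda U/\mu$. We also have $z_0\le Z(\mu)\le\bar\lambda\Lambda Q(\mu)$, so (A.1) gives
$$Z(\mu/2)\ge z_0+\frac{z_0\log2}{\kappa\Lambda}.$$
The event $\mathcal E=\{\hat\mu\ge\mu/4\}$ therefore holds whenever $U\le c\mu/\Lambda$.

For $C_0$ large, $EU$ is at most half of this threshold. Changing one observation changes $U$ by at most $3B/n$. McDiarmid's inequality gives $P(\mathcal E^c)\le e^{-y}$, where $y=c\,n\mu^2/\Lambda^2\ge4\Lambda$ for $C_0$ large. Thus
$$P(\mathcal E^c)\le(2/y)e^{-2\Lambda}\le C\Lambda^2/n.$$
Regret never exceeds $2z_0$, and $\Lambda^2\le C\mu^{-1/3}$. The contribution of $\mathcal E^c$ is therefore within each of the three bounds. Steps 2–4 take place on $\mathcal E$, where $G_s=\emptyset$ for $s\ge\Lambda$.

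**Step 2: Planned time and actual time.** Write $q_s=F(G_s)$ and $\hat q_s=F_n(G_s)$. If either exceeds twice the other, the definition of $\eta$ shows that both are at most $6\eta$.

Let $s_1=\inf\{s\ge0:\hat q_s\le6\eta\}\le\Lambda$. Put $\rho_s=\hat q_s/q_s$ and $A_s=G_s$ for $s<s_1$. Put $\rho_s=1$ and $A_s=\emptyset$ for $s\ge s_1$. Since $\hat q_s$ is nonincreasing,
$$\tfrac12\le\rho_s\le2,\qquad q_s(\rho_s-1)^2\le3\eta,\qquad\text{and}\quad q_s\le12\eta\ \text{ for }s>s_1. \tag{A.4}$$

Define $T$ by $M(T(s))=\int_0^s\lambda(r)\rho_r\,dr$. For $s<s'$,
$$\frac1{2\kappa}\le\frac{T(s')-T(s)}{s'-s}\le2\kappa,\qquad |T(s)-s|\le\kappa\int_0^s|\rho_r-1|\,dr. \tag{A.5}$$

Let $\pi'$ be the plan that uses $A_s$ at time $T(s)$. For $s\le s_1$, its spending by time $T(s)$ is
$$\int_0^s\lambda(r)\rho_rq_r\,dr=z_0-\hat z(s).$$
So $\pi'$ follows the feedback rule $\hat\pi$ until $T(s_1)$. The budget path of that rule is unique, because the treated mass is a positive step function of the budget on this range.

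After $T(s_1)$, the policy $\hat\pi$ spends at most $\hat z(s_1)$, and each unit spent yields at least $-1$. Hence
$$h(\hat\pi)\ge h(\pi')-u(\pi'),\qquad u(\pi')=\hat z(s_1)\le6\bar\lambda\Lambda\eta. \tag{A.6}$$

**Step 3: Proof of (i).** By Appendix A.1 and (A.4),
$$V\le D(\hat\mu)\le\hat D(\hat\mu)+\bar\lambda U\le\int_0^{s_1}e^{-s}\lambda(s)F[\tau1_{G_s}]\,ds+CU.$$
A change of variables gives
$$h(\pi')=\int_0^{s_1}e^{-T(s)}\rho_s\lambda(s)F[\tau1_{G_s}]\,ds.$$
The two integrands differ by at most $\bar\lambda q_s\{|\rho_s-1|+|T(s)-s|\}$.

For $r\le s<s_1$ we have $q_s\le2\hat q_s\le2\hat q_r\le4q_r$ and $q_r|\rho_r-1|\le U$. By (A.5), the difference of the integrands is at most $C\Lambda U$. With (A.6), this gives $R(\hat\pi)\le C\Lambda^2U$, which proves (i).

**Step 4: Mistiming has a second-order cost.** Suppose from now on that $F$ is ranked. Define the static regret averaged over prices,
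$$\mathcal S=\int_{\mu/4}^BL(\hat G(p),p)\,\frac{dp}p.$$
We claim that
$$R(\hat\pi)\le C(\mathcal S+\Lambda^2\eta). \tag{A.7}$$

Fix $x$, and write $g=g(x)$ and $a_s=1\{x\in A_s\}$. The losses on this individual at actual and at planned prices are
$$I(x)=\int_0^\infty|ge^{-T(s)}-\hat\mu|\;\big|a_s-1\{g>\hat\mu e^{T(s)}\}\big|\,ds,$$
$$J(x)=\int_0^\infty|g-\hat\mu e^s|\;\big|a_s-1\{g>\hat\mu e^s\}\big|\,ds.$$
We first show that
$$I(x)\le C\{J(x)+\alpha(x)^2\},\qquad\text{where }\ \alpha(x)=\int_0^\Lambda|\rho_s-1|a_s\,ds. \tag{A.8}$$

*Case $g\le\hat\mu$.* Both threshold indicators are zero, and
$$\hat\mu-ge^{-T(s)}\le\hat\mu T(s)+\hat\mu-g\le2\kappa(\hat\mu e^s-g).$$
Hence $I\le2\kappa J$.

*Case $g>\hat\mu$.* Put $\ell=\log(g/\hat\mu)\le\Lambda$, $\delta=|T(\ell)-\ell|$ and $H(y)=\min(y^2,y)$. For $s,t\ge0$,
$$|ge^{-t}-\hat\mu|\le g\min(|t-\ell|,1),\qquad |g-\hat\mu e^s|\ge\tfrac g2\min(|s-\ell|,1). \tag{A.9}$$

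If $|s-\ell|>2\kappa\delta$, then $|T(s)-T(\ell)|>\delta$ by (A.5). So $T(s)-\ell$ has the sign of $s-\ell$, and $|T(s)-\ell|\le4\kappa|s-\ell|$. At these $s$, the integrand of $I$ is at most $8\kappa$ times that of $J$.

The remaining $s$ have measure at most $4\kappa\delta$ and satisfy $|T(s)-\ell|\le5\kappa^2\delta$. Consequently
$$I\le8\kappa J+20\kappa^3gH(\delta).$$

Let $w=\int_0^\ell(1-a_s)\,ds$ be the planned time during which $x$ is wrongly refused. Since $|\rho_s-1|\le1$, (A.5) gives $\delta\le\kappa(\alpha+w)$. Hence $H(\delta)\le4\kappa^2\{\alpha^2+H(w)\}$.

Among subsets of $[0,\ell]$ of measure $w$, the lower bound in (A.9) has its smallest integral on $[\ell-w,\ell]$. Therefore
$$J\ge\frac g2\int_0^w\min(y,1)\,dy\ge\frac g4H(w).$$
Since $g\le1$, this proves (A.8).

We now integrate over $x$. By Cauchy–Schwarz and (A.4),
$$F\alpha^2\le\Lambda\int_0^{s_1}q_s(\rho_s-1)^2\,ds\le3\Lambda^2\eta.$$
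By (A.3), (A.4) and the inequality $L(\emptyset,p)\le L(G,p)+F(G)$,
$$FJ+\int_0^\infty\sigma(A_s)\,ds=\int_0^\infty L(A_s,\hat\mu e^s)\,ds\le\mathcal S+12\Lambda\eta.$$
Finally, apply (A.2) to $\pi'$ with $m=\hat\mu\le B$, and substitute $t=T(s)$. Using (A.3), (A.5) and (A.6),
$$R(\hat\pi)\le(1+B)u(\pi')+2\kappa\bar\lambda\Big\{FI+\int_0^\infty\sigma(A_s)\,ds\Big\}.$$
The last three displays, together with (A.6) and (A.8), give (A.7).

**Step 5: Static regret at one price.** Fix $p\in(0,B]$. Put $\Delta_G=G\triangle\{g>p\}$ and $\zeta=(\Gamma-p)(1-2\cdot1\{g>p\})$. Then $|\zeta|\le2B$ and
$$(\Gamma-p)(1_G-1\{g>p\})=\zeta1_{\Delta_G}.$$
Since $\{g>p\}\in\bar{\mathcal G}$, almost surely some member of $\mathcal G$ agrees with it on the sample. So $F_n[\zeta1_{\Delta_G}]\ge0$ at $G=\hat G(p)$. For this $G$, Definition 1 and (A.3) give
$$F[|g-p|1_{\Delta_G}]\le L(G,p)\le(F_n-F)[\zeta1_{\Delta_G}]+F[|b|1_{\Delta_G}].$$
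Writing $L=3L-2L$, we obtain
$$L(\hat G(p),p)\le N(p)+F(3|b|-|g-p|)_+,$$
where
$$N(p)=\sup_G\big\{3(F_n-F)[\zeta1_{\Delta_G}]-F[|g-p|1_{\Delta_G}]\big\}.$$
The bias term integrates over $p\in\mathbb R$ to $9\|b\|^2$. Therefore
$$E\mathcal S\le\int_{\mu/4}^BEN(p)\,\frac{dp}p+\frac{36\|b\|^2}\mu. \tag{A.10}$$

**Step 6: Proof of (ii).** Put $\epsilon=\sqrt{v/n}$. For $r>0$, partition $\mathcal X$ into the shells
$$S_0(p)=\{|g-p|\le r\},\qquad S_j(p)=\{2^{j-1}r<|g-p|\le2^jr\},\quad j\ge1.$$
The class $\{\Delta_G\cap S_j(p)\}$ has VC dimension at most $v$. A nonempty shell with $j\ge1$ has $2^{j-1}r\le2B$. Applying Lemma 3 on each shell gives
$$EN(p)\le C\epsilon\,F(S_0(p))^{1/2}+C\epsilon^{3/2}\sum_{j\ge1}F(S_j(p))^{1/4}(2^jr)^{-1/2}.$$

At a single price, a shell may contain the whole population. However, Fubini's theorem gives, for every $a>0$ and every distribution of $g$,
$$\frac1a\int_a^{2a}F(S_j(p))\,dp\le\frac{2^{j+1}r}a.$$
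This inequality takes the place of a margin condition. By Jensen's inequality and summation over $j$,
$$\int_{[a,2a]\cap(0,B]}EN(p)\,\frac{dp}p\le C\big\{\epsilon(r/a)^{1/2}+\epsilon^{3/2}(ar)^{-1/4}\big\}.$$
The choice $r=(\epsilon^2a)^{1/3}$ makes the right side $C\epsilon^{4/3}a^{-1/3}$. Summing over $a=2^i\mu/4$, $i\ge0$, bounds the integral in (A.10) by $C\mu^{-1/3}(v/n)^{2/3}$.

By (B.1) below, $\Lambda^2E\eta$ satisfies the same bound. Part (ii) now follows from (A.7) and Step 1.

**Step 7: Proof of (iii).** Discard the cells of mass zero, and call the others $\mathcal X_k$. By Definition 1(b), we may take $g$ equal to a constant $g_k$ on each. Put
$$\xi_k=|(F_n-F)[\Gamma1_{\mathcal X_k}]|+B|(F_n-F)(\mathcal X_k)|,$$
so that $E\xi_k^2\le4B^2F(\mathcal X_k)/n$. Each $\Delta_G$ is a union of cells, so
$$N(p)\le\sum_k\big(3\xi_k-F(\mathcal X_k)|g_k-p|\big)_+.$$
The right side integrates over $p\in\mathbb R$ to $9\sum_k\xi_k^2/F(\mathcal X_k)$. By Cauchy–Schwarz, we also have $\eta\le\sum_k\xi_k^2/F(\mathcal X_k)$. This sum has expectation at most $4B^2K/n$. Part (iii) follows from (A.7), (A.10) and Step 1. ∎

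### A.4. Proof of Theorem 2

In each construction, the marginal distribution of $X$ is fixed and finitely supported, and $|\tau|\le1/4$. Given $X=x$, the outcomes $Y(0)$ and $Y(1)$ are Bernoulli with means $1/2$ and $1/2+\tau(x)$. The Kullback–Leibler divergence between the samples under $\tau$ and $\tau'$ is then at most $6nF(\tau-\tau')^2$. Appendix A.1 gives
$$R(\pi)\ge\int_0^\infty e^{-t}\lambda(t)L(\pi_t,\mu_Fe^t)\,dt. \tag{A.11}$$

We use Assouad's argument in the following form. Let the distributions be indexed by the vertices $\omega$ of a $K$-dimensional cube, and suppose that $R_\omega(\pi)\ge\sum_j\mathcal L_j(\omega,\pi)$ with $\mathcal L_j\ge0$. Whenever $\omega,\omega'$ differ only in coordinate $j$, suppose that their divergence is at most $1/2$ and that
$$\mathcal L_j(\omega,\pi)+\mathcal L_j(\omega',\pi)\ge\Delta\quad\text{for all plans }\pi.$$
Then the minimax regret is at least $K\Delta/4$. Indeed, by Pinsker's inequality the two expected losses sum to at least $\Delta/2$, and the claim follows by averaging over $\omega$.

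Put $\gamma=\min\{1,z_0/(2\bar\lambda)\}$. We say that $\mathcal G$ has *$d$ ladders of height $k$* if there are distinct points $x_{ji}$, $j\le d$, $i\le k$, on which its trace contains $\{x_{ji}:i\le i_j\}$ for every $(i_1,\dots,i_d)\in\{0,\dots,k\}^d$.

**Lemma 2.** *If $\mathcal G$ has $d$ ladders of height $k$ with $dk\ge2$, then for $0<\mu\le\mu_0$,*
$$\mathcal R_n(\mathcal F^*_\mu)\ge c\min\Big\{\frac\mu{k^2},\frac{dk}{n\mu}\Big\}.$$

*Proof.* Let $X$ be uniform on the $K=dk$ points. Set
$$a=\mu e^{1+z_0/\underline\lambda}<\tfrac14,\qquad \delta=\min\Big\{\frac\gamma{2k},\frac1{4a}\sqrt{\frac Kn}\Big\},\qquad \tau_\omega(x_{ji})=ae^{-\delta(2i-\omega_{ji})},$$
for $\omega\in\{0,1\}^K$. Effects decrease along each ladder, so these distributions are correctly specified. Neighboring distributions have divergence at most $6na^2\delta^2/K<1/2$.

Let $\mu_\omega$ be the shadow price, and let $\ell_x=\log(\tau_\omega(x)/\mu_\omega)$. The budget equation is
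$$\frac1K\sum_xM(\max(\ell_x,0))=z_0.$$
The largest $\ell_x$ is therefore at least $2\gamma$. Since the $\ell_x$ differ by at most $\gamma$, all are positive. The smallest is at most $z_0/\underline\lambda$, so $\mu_\omega\ge ae^{-1-z_0/\underline\lambda}=\mu$.

By (A.3) and (A.11), we may take
$$\mathcal L_x(\omega,\pi)=\frac{\underline\lambda\mu}K\int_0^\infty|e^{\ell_x-t}-1|\;\big|\pi_t(x)-1\{t<\ell_x\}\big|\,dt.$$

Change the coordinate of $x$ from 0 to 1, and let $y$ be the resulting change in $\log\mu_\omega$. The new stopping time of $x$ is $\ell_x'=\ell_x+\delta-y$. The budget equation gives
$$M(\ell_x+\delta-y)-M(\ell_x)=\sum_{x'\ne x}\{M(\ell_{x'})-M(\ell_{x'}-y)\}.$$
Since $K\ge2$, comparing signs shows that $0<y<\delta$. Comparing magnitudes shows that $\bar\lambda(\delta-y)\ge\underline\lambda y$. Hence
$$\frac\delta{1+\kappa}\le\ell'_x-\ell_x\le1.$$

For $t\in(\ell_x,\ell'_x)$, the two integrands sum to at least $\frac12\min(t-\ell_x,\ell'_x-t)$, whatever the value of $\pi_t(x)$. We may thus take $\Delta=\underline\lambda\mu\delta^2/\{8K(1+\kappa)^2\}$. The minimax regret is at least $c\mu\delta^2$, which is the claim. ∎

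*Proof of (i).* The $K$ groups form $K$ ladders of height one. Apply Lemma 2.

*Proof of (ii).* Both classes have $d$ ladders of every height. In Example 1.2, let $x_{ji}$ belong to group $j$ and have income $i$. In Example 1.3, let $x_{ji}=e_j/i$, where $e_j$ is the $j$th unit vector, and use the half-spaces $\{\sum_j(i_j+\frac12)x_j>1\}$.

Apply Lemma 2 with shadow price bound $\mu'=\max\{\mu,\mu_0\sqrt{d/n}\}\le\mu_0$ and height $k=\lceil(n\mu'^2/d)^{1/3}\rceil+1$. Since $n\mu'^2/d\ge\mu_0^2$, the resulting bound is $c\mu'^{-1/3}(d/n)^{2/3}$. As $\mathcal F^*_{\mu'}\subseteq\mathcal F^*_\mu$, this proves (ii).

*Proof of (iii).* Put mass $3/4$ at the origin and mass $1/(8d)$ at each of the points $\pm e_j$. For $\omega\in\{-1,1\}^d$ and $\delta=\frac\gamma8\sqrt{d/n}$, set
$$\tau_\omega(0)=-\tfrac14,\qquad\tau_\omega(\omega_je_j)=\tfrac18+\delta,\qquad\tau_\omega(-\omega_je_j)=\tfrac18.$$
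A half-space that contains the origin has surplus at most $-1/8$ at every price. Any other half-space contains at most one point of each pair $\pm e_j$. The set $\{\omega^\top x>1/2\}$ contains exactly the better point of each pair. Therefore
$$\psi(p)=\tfrac18\big(\tfrac18+\delta-p\big)_+.$$

The shadow price is thus $\mu_F=(\frac18+\delta)e^{-\ell}$, where $M(\ell)=8z_0$. Since $16\gamma\le\ell\le8z_0/\underline\lambda$, we have $\mu_F\ge\mu_0$, and $\mu_Fe^t\le1/8$ for $t\le\gamma$. At prices $p\le1/8$, every half-space $G$ satisfies
$$L(G,p)\ge\frac\delta{8d}\sum_j1\big\{G\cap\{e_j,-e_j\}\ne\{\omega_je_j\}\big\}.$$

If $\omega$ and $\omega'$ differ in coordinate $j$, the $j$th indicator equals one under at least one of them. Restricting (A.11) to $t\le\gamma$, we may take $\Delta=\underline\lambda(1-e^{-\gamma})\delta/(8d)$. Neighboring distributions have divergence at most $6n\delta^2/(4d)<1/2$. Assouad's argument gives the bound $c\delta$. ∎

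### A.5. Proof of Theorem 3

The upper bounds follow from Lemma 1, Theorem 1 and $R\le2z_0$. We prove the lower bounds.

**Infinite VC dimension.** A shattered set of $K\ge\max(n,2)$ points forms $K$ ladders of height one. Lemma 2 gives the bound $c\mu$.

**Lattice classes.** Consider the trace of $\mathcal G$ on a finite set. For each point $x$ covered by the trace, let $O_x$ be the smallest member that contains $x$. Every member is a union of such sets. If there are $k$ distinct sets $O_x$, the trace therefore has at most $2^k$ members.

List these sets as $O_{x_1},\dots,O_{x_k}$ in order of nondecreasing size. For $i<j$ we have $x_j\notin O_{x_i}$, since otherwise $O_{x_j}\subseteq O_{x_i}$ and the two would be equal. Hence $O_{x_1}\cup\dots\cup O_{x_i}$ meets $\{x_1,\dots,x_k\}$ in exactly $\{x_1,\dots,x_i\}$. These points form a ladder of height $k$.

If $\mathcal G$ has at least three members, so does some finite trace. There is then a ladder of height two, and Lemma 2 gives a bound of order $n^{-1}$. If $\mathcal G$ is infinite, its finite traces are arbitrarily large, so it has ladders of every height. Taking $k=\lceil n^{1/3}\rceil+1$ gives a bound of order $n^{-2/3}$.

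**Other classes.** Let $\mathcal T$ be a trace on a finite set $\mathcal X_0$ that is not closed under unions and intersections. Let $\mathcal P$ be the convex hull of the indicator vectors of its members.

*Some edge of $\mathcal P$ joins two sets, neither of which contains the other.* Suppose not, and take any $A,A'\in\mathcal T$. The members lying between $A\cap A'$ and $A\cup A'$ are the vertices of a face of $\mathcal P$. Let $G$ be one of largest cardinality. All its neighbors in the face are subsets of $G$. A polytope lies in the cone spanned by its edges at any vertex, so $1_A,1_{A'}\le1_G$. This forces $G=A\cup A'$. A vertex of smallest cardinality similarly equals $A\cap A'$. So $\mathcal T$ is closed under both operations, a contradiction.

Let $A,A'$ now be the endpoints of such an edge. Since an edge is an exposed face, there are weights $w(x)$ such that, with $w(G)=\sum_{x\in G}w(x)$,
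$$w(A)=w(A')\ge w(G)+1\qquad\text{for all other }G\in\mathcal T.$$

Choose $x^*\in A\setminus A'$ and $x'\in A'\setminus A$. Give the other points of $\mathcal X_0$ positive masses with total at most $1/3$. Divide the remainder between $x^*$ and $x'$ so that $F(A)=F(A')$. Then $F(\{x^*\}),F(\{x'\})\ge1/6$ and $F(A)\ge1/3$. Define
$$\tau_\delta(x)=\frac18+\frac{\alpha\,w(x)}{F(\{x\})}+\delta\,1\{x=x^*\},$$
where $\alpha>0$ is fixed and so small that $0<\tau_0\le e^{\gamma/2}/8<1/4$. The surplus of $G$ at price $p$ is
$$\alpha w(G)+(\tfrac18-p)F(G)+\delta F(\{x^*\})1\{x^*\in G\}.$$

Let $\mathcal I=[\frac18-\frac\alpha4,\frac18+\frac\alpha4]$. For $p\in\mathcal I$ and $|\delta|\le\alpha/4$, every other member of $\mathcal T$ has surplus at least $\alpha/2$ below both $A$ and $A'$. The surplus of $A$ minus that of $A'$ is $\delta F(\{x^*\})$ at every price. So for $0<\delta\le\alpha/4$, with $L_\delta$ denoting static regret under $\tau_\delta$,
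$$L_\delta(G,p)+L_{-\delta}(G,p')\ge\delta/6\qquad\text{for all }G\in\mathcal G\text{ and }p,p'\in\mathcal I. \tag{A.12}$$

It remains to show that both price paths pass through $\mathcal I$ together. Let $m_\delta$ be the shadow price under $\tau_\delta$. At $\delta=0$ we have $Z(1/8)\le\bar\lambda\gamma/2<z_0$ and $Q(1/8)=F(A)\ge1/3$. Consequently
$$\mu_0<\tfrac18e^{-3z_0/\underline\lambda}\le m_0<\tfrac18.$$
As $\delta\to0$, the convex functions $\psi$ converge uniformly. Their derivatives then converge almost everywhere, and $Z$ converges pointwise. By strict monotonicity, $m_\delta\to m_0$.

For small $\delta$, both distributions $\tau_{\pm\delta}$ therefore belong to $\mathcal F_\mu$. Moreover, both prices $m_{\pm\delta}e^t$ lie in $\mathcal I$ throughout a fixed time interval around $\log(1/(8m_0))>0$. By (A.11) and (A.12), the two regrets of any plan sum to at least a constant times $\delta$.

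Take $\delta=1/(8\sqrt n)$. The divergence is at most $24n\delta^2<1/2$, and Assouad's argument with $K=1$ gives a bound of order $n^{-1/2}$. ∎

## Appendix B. Maximal inequalities

We use three published results.

1. A family of subsets of an $N$-point set with VC dimension at most $v$ has a Hamming cover of radius $yN$ with at most $e(v+1)(2e/y)^v$ members, for $0<y\le1$ (Haussler, 1995).

2. Let $\Theta\subset\mathbb R^N$ be finite, contain $0$, and lie in the ball of radius $r$ about $0$. Let $\mathcal N(y)$ be its Euclidean covering numbers. For independent signs $\varepsilon_i$, the $L^2$ norm of $\max_{\theta\in\Theta}|\sum_i\varepsilon_i\theta_i|$ is at most $C\int_0^r\sqrt{\log(1+\mathcal N(y))}\,dy$ (Dudley's bound; van der Vaart and Wellner, 1996, Section 2.2).

3. For $n\ge v$, each of $\sup_G(F-F_n)(G)/\sqrt{F(G)}$ and $\sup_G(F_n-F)(G)/\sqrt{F_n(G)}$ exceeds $y>0$ with probability at most $4(2en/v)^ve^{-ny^2/4}$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, with Sauer's lemma).

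Integrating the third bound gives
$$E\eta\le C\,\frac vn\log\frac{2en}v\le C\Big(\frac vn\Big)^{2/3}. \tag{B.1}$$

**Lemma 3.** *Let $\mathcal D$ be a countable class of measurable subsets of $S\subseteq\mathcal X$ with VC dimension at most $v$. Let $\zeta$ be a function of $(X,\Gamma)$ with $|\zeta|\le2B$, and let $0<r\le2B$. Then*
$$E\sup_{A\in\mathcal D}|(F_n-F)[\zeta1_A]|\le C\sqrt{vF(S)/n},$$
$$E\sup_{A\in\mathcal D}\big\{3(F_n-F)[\zeta1_A]-rF(A)\big\}\le C(v/n)^{3/4}F(S)^{1/4}r^{-1/2}.$$

*Proof.* Condition on the sample, and let $N$ be the number of $X_i$ in $S$. Take any numbers $|k_i|\le7B$. Let $W_j$ be the maximum of $|\sum_i\varepsilon_ik_i1_A(X_i)|$ over the sets $A\in\mathcal D\cup\{\emptyset\}$ that contain at most $j$ observations. If $N=0$, then $W_j=0$. Otherwise, the first two results above and the inequality $\log(ex)\le3x^{1/3}$ give
$$(E_\varepsilon W_j^2)^{1/2}\le C\int_0^{\sqrt{\min(j,N)}}\sqrt{v\log(eN/y^2)}\,dy\le a\,j^{1/3},\qquad a:=C\sqrt v\,N^{1/6}.$$
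The first claim follows from symmetrization, the case $j=N$, and $EN=nF(S)$.

For the second claim we use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). With $k=3\zeta+r/2$, the expression in braces equals
$$(F_n-F)[k1_A]-\tfrac r2(F_n+F)(A).$$
By Jensen's inequality, replacing $F$ with an independent empirical distribution $F_n'$ can only increase the expected supremum. Swapping paired observations leaves $F_n+F'_n$ unchanged. The expectation is therefore at most
$$\frac2n\,E\sup_{A\in\mathcal D}\sum_i(\varepsilon_ik_i-r/2)1_A(X_i).$$

Group the sets according to whether their number of observations lies in $(j/2,j]$, for $j=1,2,4,\dots$. Sets with no observations contribute zero. Since $(y-t)_+\le y^2/(4t)$ for $t>0$, the conditional expectation of the supremum is at most
$$\sum_jE_\varepsilon(W_j-rj/4)_+\le\sum_j\min\Big\{aj^{1/3},\frac{a^2}{r\,j^{1/3}}\Big\}\le Ca^{3/2}r^{-1/2}.$$
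The last step sums two geometric series, one on each side of the point where the two terms are equal. Finally, $a^{3/2}=Cv^{3/4}N^{1/4}$ and $EN^{1/4}\le(nF(S))^{1/4}$, which gives the second claim. ∎
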